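# Total Variation Asymptotics of Stochastic Gradient Descent with Dropout at Large Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with dropout and a constant learning rate has a unique stationary distribution in linear regression. Gaussian approximations of such distributions usually require the learning rate to vanish. We show that in high dimension dropout removes this requirement. For independent, symmetric, finite-valued covariates and a dense regression vector, the stationary law of the entire $d$-dimensional iterate is within $O(d^{-1/2}\log^4 d)$ of an explicit isotropic Gaussian in total variation. This holds at almost every fixed fraction of the mean-square stability limit, even for noiseless binary data. The conclusion fails without dropout, and it fails at certain exceptional learning rates, where the stationary law is singular. The main tool is a Fourier decay estimate whose exponent is an arbitrarily large multiple of $d$. As consequences, we obtain a quenched central limit theorem at every numerical precision and confidence regions of arbitrary shape from a single iterate.

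***Keywords:*** stochastic gradient descent, dropout regularization, high dimension, total variation, self-affine measures, Littlewood–Offord inequalities

## 1 Introduction

Dropout trains a model on randomly masked inputs or hidden units (Srivastava et al., 2014). On average, the masks act as a penalty. They also inject noise, which persists when the learning rate is constant. The output of training is therefore a draw from a probability distribution, and understanding the algorithm means identifying that distribution.

For linear regression, Li, Schmidt-Hieber and Wu (2024) proved geometric-moment contraction (GMC) of the dropout iterates over an explicit range of learning rates $\alpha$. This gives a unique stationary law $\pi_\alpha$. Their normal limits keep the dimension fixed, and either send $\alpha$ to zero or average many iterates. They do not describe $\pi_\alpha$ when the dimension is large and $\alpha$ is comparable to its largest admissible value.

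We determine $\pi_\alpha$ in this regime for independent covariates. Consider, for example, covariates uniform on $\{-1,1\}^d$, noiseless responses $y=x^\top\beta^*$ with dense $\beta^*$, and retaining probability $p$. Write $\alpha=\eta/(pd)$, so that mean-square contraction holds for $0<\eta<2+O(1/d)$. For almost every fixed $\eta\in(0,2)$, we prove

$$
d_{\rm TV}\Big(\pi_\alpha,\ \mathcal N\Big(\beta^*,\ \frac{\eta}{2-\eta}\cdot\frac{1-p}{p}\cdot\frac{\|\beta^*\|_2^2}{d}\,I_d\Big)\Big)=O\Big(\frac{\log^4d}{\sqrt d}\Big).
$$

Thus no test can asymptotically distinguish the stationary iterate from an observation in the Gaussian sequence model. This is so although the algorithm uses only finitely many affine maps, and its memory is only of order $d$ rank-one updates.

*Contributions.*

1. We prove a total variation central limit theorem (CLT) for the whole stationary iterate, driven by the dimension and not by a small learning rate (Theorem 2).
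2. We prove that, outside an event of small probability, the Fourier transform decays like $\|\xi\|_2^{-\ell d}$ for any prescribed $\ell$ (Theorem 1). The covariate values and regression coefficients satisfy no arithmetic condition.
3. We show that dropout is needed for the Gaussian limit, and that some learning rates must be excluded (Proposition 1).
4. We derive a finite-time CLT from any initialization and a $d$-dimensional asymptotic pivot (Corollaries 1 and 2).

Section 2 sets up the model. Section 3 contains the asymptotic theory and Section 4 its inferential consequences. Proofs are in the Appendix.

### 1.1 Background

**Gaussian approximation of SGD.** The small-step analysis of stationary SGD goes back to Pflug (1986); see also Dieuleveut et al. (2020). Seo (2026) obtains a sharp small-step approximation under Markovian noise. Li and Wu (2026) obtain one in total variation when the regression errors are Gaussian. In growing dimension, Agrawalla et al. (2025) prove CLTs for a single linear functional, and Li et al. (2025) approximate partial sums of the iterates. At learning rates of order $1/d$, Paquette et al. (2022) and Ben Arous et al. (2022) describe the risk and other summary statistics. These results do not give the joint law of all coordinates at a large learning rate.

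Two known observations motivate our limit. Wang and Manning (2013) approximate the effect of dropout on a linear predictor by Gaussian noise. Adler (1981) observed that over-relaxed updates with suitably scaled Gaussian noise preserve a Gaussian law.

**Stationary laws with discrete noise.** For discrete data, $\pi_\alpha$ is a self-affine measure, a viewpoint used for SGD by Camuto et al. (2021). Even the existence of a density is then delicate. Erdős (1939) found singular Bernoulli convolutions with overlapping pieces, and OpenAI (2026) gives further singular examples. Lindenstrauss and Varjú (2016) and Kittle and Kogler (2024) prove absolute continuity for similarities with contraction close to one, under spectral gap or separation hypotheses. Our maps are not similarities, and they contract volume by a fixed factor.

**Origins of the method.** We track how deeply a frequency resonates with a lattice, in the spirit of the valuation argument of Shalom (1999). The auxiliary scalar multiplier was suggested by the height argument of Chen, Hurtado and Lee (2021). Summing linked drift inequalities into one Lyapunov function follows Eskin and Margulis (2004). We also use Fourier anti-concentration (Halász, 1977), the split into sparse and spread vectors (Rudelson and Vershynin, 2008), smooth Edgeworth expansions (Barbour, 1986), and the chi-square method for mixtures (Ingster and Suslina, 2003).

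### 1.2 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for vector norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The total variation norm of a signed measure is $\|\cdot\|_1$, and $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. A random vector inside $d_{\rm TV}$ stands for its law.

For $s\in\mathbb R$, let $[\![s]\!]$ be the distance from $s$ to $\mathbb Z$. For a vector, $[\![t]\!]=\max_j[\![t_j]\!]$.

Unless stated otherwise, positive constants $c,C$ depend only on the quantities $p,\mathcal V,L$ introduced below. All results concern $d\ge d_0$, where $d_0$ has the same dependence.

## 2 Dropout Regularization in SGD

Let $(x_k,y_k)$ be i.i.d. observations from $y=x^\top\beta^*+\epsilon$. Let $D_k$ be independent diagonal matrices with i.i.d. Bernoulli$(p)$ diagonal entries, independent of the data, where $p\in(0,1)$ is fixed. With $u_k=D_kx_k$, SGD with dropout is

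$$
\beta_k=\beta_{k-1}+\alpha u_k\,(y_k-u_k^\top\beta_{k-1}).
$$

Equivalently,

$$
\beta_k-\beta^*=A_k(\beta_{k-1}-\beta^*)+\alpha u_ke_k,\qquad
A_k=I_d-\alpha u_ku_k^\top,\qquad
e_k=x_k^\top(I_d-D_k)\beta^*+\epsilon_k. \tag{1}
$$

The dropped covariates thus enter as additional response noise. Fix a constant $L\ge2$ and a nonempty finite set $\mathcal V=-\mathcal V\subset\mathbb R\setminus\{0\}$.

**Assumption 1 (Design and signal).** The coordinates of $x$ are independent, symmetric, and take values in $\mathcal V\cup\{0\}$. Each coordinate takes each value in $\mathcal V$ with probability at least $1/L$. The noise is independent of $x$, with $\mathbb E\epsilon=0$ and $\mathbb E|\epsilon|^3\le L$. Moreover, $\|\beta^*\|_\infty\le L$ and $\|\beta^*\|_2^2\ge d/L$.

The noise may be discrete or zero. The condition on $\beta^*$ covers the equispaced coefficients in the simulations of Li, Schmidt-Hieber and Wu (2024). Since the covariates are uncorrelated, the minimizer of the marginalized dropout loss is $\beta^*$ itself.

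Define

$$
\eta=\alpha\,\mathbb E\|u_1\|_2^2,\qquad
\omega_k=\det A_k=1-\alpha\|u_k\|_2^2,\qquad
v=\frac{\alpha\,\mathbb Ee_1^2}{2-\eta}. \tag{2}
$$

**Assumption 2 (Learning rate).** We have $1/L\le\eta\le2-1/L$ and $|\eta-1|\ge1/L$. Moreover, $|\omega_1|\ge e^{-\sqrt d}$ almost surely.

Under these assumptions, $\alpha\asymp1/d$ and $v\asymp1$.

**Remark 1 (Range of learning rates).** The mean-square contraction condition of Li, Schmidt-Hieber and Wu (2024, Lemma 4) reads $\eta<2+O(1/d)$ in this model. Since $\|u_1\|_2^2$ takes at most $(d+1)^{|\mathcal V|}$ values, the condition on $\omega_1$ removes a subset of $\eta\in(0,2)$ of measure at most $8(d+1)^{|\mathcal V|}e^{-\sqrt d}$. These measures are summable in $d$. Hence almost every fixed $\eta\in(0,2)$ satisfies Assumption 2, for some $L$ and all large $d$.

## 3 Asymptotic Properties of Dropout in High Dimension

Assumptions 1 and 2 are in force from now on, except in Proposition 1.

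### 3.1 Geometric-Moment Contraction (GMC)

We need bounds on the contraction in both directions.

**Lemma 1 (Two-sided contraction).** We have $\mathbb EA_1^2\preceq(1-c/d)I_d$ and $\mathbb EA_1^{-2}\preceq(1+C/d)I_d$.

Put $\Phi_0=I_d$ and $\Phi_k=A_1\cdots A_k$. The first bound implies GMC. The unique stationary distribution $\pi_\alpha$ is the law of $\beta^*+\Delta$, where

$$
\Delta=\alpha\sum_{k\ge1}\Phi_{k-1}u_ke_k,\qquad \mathbb E\|\Delta\|_2^2\le Cd. \tag{3}
$$

Let $U=(D_k,u_k)_{k\ge1}$ record the masks and the retained covariates. Given $U$, the $e_k$ are independent and centered. Denote their conditional variances by $\tau_k^2$.

### 3.2 Gaussian Initialization

Set $h_k=\alpha\tau_ku_k/\sqrt v$. The choice of $v$ in (2) gives

$$
A_k^2+h_kh_k^\top=I_d+\alpha\theta_ku_ku_k^\top,\qquad
\theta_k=(2-\eta)\Big(\frac{\tau_k^2}{\mathbb E\tau_1^2}-1\Big)+\alpha\|u_k\|_2^2-\eta. \tag{4}
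$$

Here $\theta_k$ is centered and of order $d^{-1/2}$, while $e_k/\tau_k$ is approximately normal. So a Gaussian law is almost preserved by one step. The next lemma shows that the errors remain small over the time needed to forget the initialization.

**Lemma 2 (Approximate invariance).** Fix $C_1>0$ and let $T=\lceil C_1d\log d\rceil$. If $\beta_0\sim\mathcal N(\beta^*,vI_d)$ is independent of the data and masks, then

$$
d_{\rm TV}\big(\beta_T,\mathcal N(\beta^*,vI_d)\big)\le C\,\frac{\log^4d}{\sqrt d}.
$$

Here $C$ and $d_0$ also depend on $C_1$.

### 3.3 Fourier Decay

In Lemma 2, the density of $\beta_T$ is inherited from the initialization. It could be lost as $T\to\infty$, and Proposition 1 below shows that this does happen at some learning rates. To rule it out, define

$$
\psi_U(\xi)=\mathbb E\big[e^{2\pi i\xi^\top\Delta}\mid U\big].
$$

**Theorem 1 (Fourier decay of SGD dropout).** Fix $\ell\ge1$. For $d\ge d_0(\ell,p,\mathcal V,L)$, there is an event $\Omega$ determined by $U$, with $\mathbb P(\Omega)\ge1-1/d$, such that

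$$
\mathbb E\big[\mathbf 1_\Omega|\psi_U(\xi)|^2\big]\le\|\xi\|_2^{-\ell d}\qquad\text{whenever }\|\xi\|_2\ge d^{C}.
$$

The frequency evolves by $\xi_k=A_k\xi_{k-1}$. Discrete noise fails to damp it when suitable multiples of $\alpha\xi_{k-1}^\top u_k$ are almost integers, and such resonances can last arbitrarily long. The proof shows that a deviation of $\alpha^{n+1}\xi$ from the lattice is passed on to $\alpha^n\xi$, and is amplified by the many random signs in the update. Cancelling a deviation has probability exponentially small in $d$.

### 3.4 The Stationary Distribution

Lemma 2 and Theorem 1 together give the main result.

**Theorem 2 (Total variation CLT of SGD dropout).** Under Assumptions 1 and 2, the stationary distribution is absolutely continuous, and

$$
d_{\rm TV}\big(\pi_\alpha,\ \mathcal N(\beta^*,vI_d)\big)\le C\,\frac{\log^4d}{\sqrt d}.
$$

**Proposition 1 (Failure of the Gaussian limit).**

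(i) Suppose that Assumption 1 holds, $\epsilon$ is discrete, and $1/L\le\eta\le2-1/L$. If $\mathbb P(\omega_1=0)>0$, then $\pi_\alpha$ is carried by countably many affine hyperplanes. For sign covariates, this happens whenever $1/\alpha\in\{1,\dots,d\}$.

(ii) Suppose there is no dropout, so $p=1$. Let $\epsilon$ and the coordinates of $x$ be independent uniform signs. For every fixed $\eta\in(0,2)$,

$$
\liminf_{d\to\infty}d_{\rm TV}\big(\pi_\alpha,\mathcal N(\beta^*,vI_d)\big)>0,
$$

although the two laws have the same mean and covariance.

**Remark 2 (Scope).** Correlated covariates, sparse signals and a shrinking neighborhood of $\eta=1$ are not covered. The constants produced by the proof are large, and we have not optimized them or the power of the logarithm.

## 4 Inference for SGD with Dropout

With discrete data and a fixed initialization, $\beta_k$ has an atomic law. A finite-time statement must therefore specify a numerical precision. Let $[\beta]_h$ denote $\beta$ rounded down coordinatewise to $h\mathbb Z^d$.

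**Corollary 1 (Quenched CLT at every precision).** For every fixed $\beta_0\in\mathbb R^d$, every $h\in(0,1]$, and every $k\ge Cd\log\big(d(1+\|\beta_0-\beta^*\|_2)/h\big)$,

$$
d_{\rm TV}\big([\beta_k]_h,\ [\beta^*+\sqrt v\,z]_h\big)\le C\,\frac{\log^4d}{\sqrt d},\qquad z\sim\mathcal N(0,I_d).
$$

The error bound does not depend on $h$. For inference, only the scalar $v$ has to be estimated. Suppose that $\eta$ is known, as it is for standardized covariates. From $n$ further responses, compute the running mean

$$
\hat v=\frac{\alpha(1-p)}{2-\eta}\cdot\frac1n\sum_{i=1}^ny_i^2.
$$

**Corollary 2 (Asymptotic coverage probability).** Let $\beta^\circ\sim\pi_\alpha$ be independent of $\hat v$. Uniformly over Borel sets $\mathcal C\subset\mathbb R^d$,

$$
\Big|\mathbb P\big(\beta^*\in\beta^\circ-\sqrt{\hat v}\,\mathcal C\big)-\mathbb P(z\in\mathcal C)\Big|
\le C\Big(\frac{\log^4d}{\sqrt d}+\sqrt{\frac dn}\Big).
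$$

This covers balls, simultaneous intervals and nonconvex regions, without estimating a covariance matrix.

## Appendix A. Some Useful Lemmas

**Lemma 3 (Standard inequalities).**

(i) (Rio, 2009.) For real martingale differences $X_k$ and $q\ge2$, we have $\|\sum_kX_k\|_{L^q}^2\le(q-1)\sum_k\|X_k\|_{L^q}^2$.

(ii) (Hanson–Wright; see Rudelson and Vershynin, 2013.) Let $r$ be a vector of independent uniform signs, and let $G$ have zero diagonal and $\|G\|_F\le c$. Then $\mathbb E\exp(r^\top Gr)\le\exp(C\|G\|_F^2)$, with absolute constants.

(iii) (Vapnik and Chervonenkis, 1971.) Let $Z_1,\dots,Z_d$ be independent and finite-valued. Let $\mathcal F$ be a class of indicator functions inducing at most $\Pi$ patterns on any $2d$ points. For $t>0$ with $dt^2\ge2$,

$$
\mathbb P\Big(\sup_{f\in\mathcal F}\Big|\sum_j\big(f(Z_j)-\mathbb Ef(Z_j)\big)\Big|>td\Big)\le4\Pi e^{-dt^2/8}.
$$

The symmetrization proof of (iii) exchanges each $Z_j$ with its own independent copy, so identical distributions are not needed.

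**Lemma 4 (Smooth Edgeworth expansion).** Let $e=\sum_{j\le d}b_jx_j+b_0\epsilon$ have variance one, with $|b_j|\le Cd^{-1/2}$ for all $j\ge0$. Let $z\sim\mathcal N(0,1)$ and $\mathrm{He}_4(z)=z^4-6z^2+3$. There is a number $\kappa=O(1/d)$ such that, for all $f\in C^7(\mathbb R)$,

$$
\big|\mathbb Ef(e)-\mathbb E[f(z)(1+\kappa\,\mathrm{He}_4(z))]\big|\le Cd^{-3/2}\max_{r\le7}\|f^{(r)}\|_\infty.
$$

*Proof.* Normalize the maximum to one. Replace the summands successively by independent centered Gaussians of the same variances. Replacing $b_0\epsilon$ costs $O(d^{-3/2})$.

The first three moments of $b_jx_j$ match those of its replacement. By Taylor's formula, that step contributes $\kappa_j\mathbb Ef^{(4)}(T_j)+O(d^{-5/2})$. Here $T_j$ is the sum of the other current summands, and $\kappa_j=b_j^4(\mathbb Ex_j^4-3(\mathbb Ex_j^2)^2)/24$.

We have $\mathrm{Var}(T_j)=1-O(1/d)$. A third-order replacement argument therefore gives $\mathbb Ef^{(4)}(T_j)=\mathbb Ef^{(4)}(z)+O(d^{-1/2})$. Take $\kappa=\sum_j\kappa_j$ and use $\mathbb Ef^{(4)}(z)=\mathbb E[f(z)\mathrm{He}_4(z)]$. ∎

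**Lemma 5 (Anti-concentration on the circle).** For each $\zeta\in(0,1)$ there are positive integers $Q,r_0$ and a constant $c_\zeta\in(0,1/4]$, independent of $d$, with the following property. If $t\in\mathbb R^d$, $a\in\mathcal V$, and $[\![Qat_j]\!]\ge\rho>0$ for at least $r\ge r_0$ indices $j$, then

$$
\mathbb P\big([\![t^\top u_1]\!]<c_\zeta\min(\sqrt r\rho,1)\big)\le\zeta.
$$

*Proof.* Put $q=\lceil8/\zeta\rceil$, $Q=2\cdot q!$ and $\varrho=c_\zeta\min(\sqrt r\rho,1)$.

For large $r_0$, with probability at least $1-\zeta/2$ we can select an even number $2n\ge cr$ of the given indices with $|u_{1j}|=|a|$. Condition on all magnitudes and on the unselected signs. It remains to show that

$$
P:=\mathbb P\Big(\big[\!\big[b_0+\textstyle\sum_{j=1}^{2n}\varsigma_jb_j\big]\!\big]<\varrho\Big)\le\zeta/2,
$$

where the $\varsigma_j$ are independent uniform signs and $[\![Qb_j]\!]\ge\rho$ for $j\ge1$.

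The periodic function $f(s)=(1-[\![s]\!]/(2\varrho))_+$ has nonnegative summable Fourier coefficients. The arithmetic–geometric mean inequality gives

$$
P\le2\sum_{l\in\mathbb Z}\hat f(l)\prod_{j=1}^{2n}|\cos2\pi lb_j|
\le2\max_j\sum_{l\in\mathbb Z}\hat f(l)\cos^{2n}(2\pi lb_j)
\le2\max_j\mathbb P(X\in E_j).
$$

Here $X+n\sim\mathrm{Bin}(2n,1/2)$ and $E_j=\{i\in\mathbb Z:[\![2b_ji]\!]<2\varrho\}$.

Fix $j$ and let $l_0=\lfloor\sqrt n/q^2\rfloor$, which is positive for large $r_0$. Some integer $1\le l\le l_0$ satisfies $[\![lQb_j]\!]\ge\min(l_0\rho,1/4)$. Since $2i$ divides $Q$ for $1\le i\le q$, a sufficiently small $c_\zeta$ ensures

$$
[\![2ilb_j]\!]\ge Q^{-1}\min(l_0\rho,1/4)\ge4\varrho.
$$

The $q$ sets $E_j+il$, $0\le i<q$, are therefore disjoint. As $d_{\rm TV}(X,X+1)\le n^{-1/2}$, each has probability at least $\mathbb P(X\in E_j)-1/q$. Hence $\mathbb P(X\in E_j)\le2/q$, and $P\le4/q\le\zeta/2$. ∎

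**Lemma 6 (No cancellation).** Let $M\le\log^3d$ and fix $t\in\mathbb R^d$. There is a constant $c_0>0$ such that the following holds with probability at least $1-e^{-cd}$. For every real array $(s_{k,a})_{k\le M,a\in\mathcal V}$, extended by $s_{k,0}=0$, at least $c_0d$ indices $j$ satisfy

$$
\Big[\!\Big[t_j-\sum_{k\le M}s_{k,u_{kj}}\Big]\!\Big]\ge\frac12\max_{k,a}[\![s_{k,a}]\!]. \tag{5}
$$

*Proof.* Reduce all $t_j$ and $s_{k,a}$ modulo one to $[-1/2,1/2]$. Fix an array, and let its maximum be attained at $(k,a)$. Given $u_{lj}$ for $l\ne k$, the choices $u_{kj}=0$ and $u_{kj}=a$ produce numbers differing by $s_{k,a}$. At least one of them satisfies (5). So (5) has probability at least $2c_0:=\min(1-p,p/L)$.

The columns $Z_j=(t_j,u_{1j},\dots,u_{Mj})$ are independent. For a given column, (5) is determined by the signs of the affine functions

$$
s\longmapsto t_j-\sum_ls_{l,u_{lj}}-i\pm s_{k,a}/2,\qquad i\in\mathbb Z,\quad |i|\le M+1,\quad k\le M,\quad a\in\mathcal V.
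$$

Any $n$ affine functions on $\mathbb R^N$ have at most $(2n+1)^N$ sign patterns. On $2d$ columns, the number of patterns of (5) is thus $\exp(O(M\log d))=e^{o(d)}$. Apply Lemma 3(iii) with deviation $c_0d$. ∎

## Appendix B. Proofs in Sections 3.1 and 3.2

Both $\alpha\|u_k\|_2^2-\eta$ and $\tau_k^2/\mathbb E\tau_1^2-1$ are sums of $d$ independent centered terms of size $O(1/d)$. By Hoeffding's inequality,

$$
\mathbb P\Big(\big|\alpha\|u_k\|_2^2-\eta\big|+\big|\tau_k^2/\mathbb E\tau_1^2-1\big|>t\Big)\le4e^{-cdt^2}. \tag{6}
$$

### B.1 Proof of Lemma 1

We have $A_1^2=I_d-\alpha(2-\alpha\|u_1\|_2^2)u_1u_1^\top$. Its expectation is diagonal by symmetry, and

$$
\mathbb E\big[(2-\alpha\|u_1\|_2^2)u_{1j}^2\big]=(2-\eta+O(1/d))\,\mathbb Eu_{1j}^2\ge c.
$$

This proves the first bound, using only Assumption 1 and $1/L\le\eta\le2-1/L$.

Next, $A_1^{-2}\preceq I_d+2\alpha\omega_1^{-2}u_1u_1^\top$. On $\{|\omega_1|\ge1/(2L)\}$, the second term contributes at most $C\alpha I_d$ to the expectation. By (6) and Assumption 2, the complementary event contributes at most $Ce^{2\sqrt d-cd}I_d$. ∎

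The terms of (3) are orthogonal in $L^2$, with second moments at most $C(1-c/d)^{k-1}$. This gives the convergence of the series and the stated moment bound.

### B.2 Proof of Lemma 2

Let $\Omega_1$ be the event that the sum inside (6) is at most $d^{-1/2}\log d$ for all $k\le T$. Then $\mathbb P(\Omega_1^c)\le1/d$. On $\Omega_1$, for $k\le T$,

$$
\|A_k\|\le1,\qquad |\omega_k|\ge c,\qquad \tau_k^2\asymp d,\qquad \|h_k\|_2\le C,\qquad |\theta_k|\le Cd^{-1/2}\log d.
$$

Reversing the order of the updates shows that $(\beta_T-\beta^*)/\sqrt v$ has the law of

$$
Y_T=\Phi_Tz_0+\frac{\alpha}{\sqrt v}\sum_{k\le T}\Phi_{k-1}u_ke_k,\qquad z_0\sim\mathcal N(0,I_d).
$$

By (4), its conditional covariance given $U$ is $I_d+E$, where

$$
E=\alpha\sum_{k\le T}\theta_k\Phi_{k-1}u_ku_k^\top\Phi_{k-1}^\top.
$$

We also have the telescoping identity

$$
\alpha\sum_{k\le T}(2-\alpha\|u_k\|_2^2)\Phi_{k-1}u_ku_k^\top\Phi_{k-1}^\top=I_d-\Phi_T\Phi_T^\top\preceq I_d.
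$$

Consequently,

$$
\|E\|\le Cd^{-1/2}\log d\qquad\text{on }\Omega_1. \tag{7}
$$

The same bound holds for the chain built from steps $k+1,\dots,T$.

**Step 1: the conditional law.** Fix $U\in\Omega_1$. Let $P_k$ be the Markov kernel of $b\mapsto A_kb+h_ke_k/\tau_k$. Let $\tilde P_k$ be the signed kernel obtained by replacing the law of $e_k/\tau_k$ with $(1+\kappa_k\mathrm{He}_4)\phi$ from Lemma 4. Here $\phi$ denotes the standard Gaussian density in any dimension.

Put $\nu_T=\mathcal N(0,I_d)$ and $\nu_{k-1}=\tilde P_k\nu_k$. The conditional law of $Y_T$ is $P_1\cdots P_T\nu_T$. Since Markov kernels contract $\|\cdot\|_1$,

$$
\|P_1\cdots P_T\nu_T-\nu_0\|_1\le\sum_{k\le T}\|(P_k-\tilde P_k)\nu_k\|_1. \tag{8}
$$

The measure $\nu_k$ is the image of the signed density $F_k\phi$ on the variables $(z_0,z_{k+1},\dots,z_T)$ under a linear map $\Gamma_k$, where

$$
F_k=\prod_{l=k+1}^T\big(1+\kappa_l\mathrm{He}_4(z_l)\big),\qquad \Gamma_k\Gamma_k^\top\succeq I_d/2.
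$$

The matrix bound follows from (7). Hence there is a vector $b$ with $\Gamma_kb=h_k/\omega_k$ and $\|b\|_2\le C$. For a measurable $f_0$ with $|f_0|\le1$, the relation $A_kh_k=\omega_kh_k$ gives

$$
f(t):=\int f_0(A_ky+th_k)\,\nu_k(dy)=\int f_0(A_k\Gamma_kz)\,(F_k\phi)(z-tb)\,dz.
$$

Thus $\|f^{(r)}\|_\infty\le\|\partial_b^r(F_k\phi)\|_1$.

Now $-\partial_b(F\phi)=((b^\top z-\partial_b)F)\phi$. The operator $b^\top z-\partial_b$ maps the $n$-th Hermite chaos into the next one, with norm $\|b\|_2\sqrt{n+1}$. The component of $F_k$ in chaos $4i$ has squared norm at most $(24\sum_l\kappa_l^2)^i/i!\le1/i!$, and its other components vanish. Therefore, for $r\le7$,

$$
\|\partial_b^r(F_k\phi)\|_1^2\le C\sum_{i\ge0}\frac{(4i+7)^7}{i!}\le C.
$$

By Lemma 4, each term in (8) is at most $Cd^{-3/2}$. Moreover,

$$
\|\nu_0-\mathcal N(0,I_d+E)\|_1^2\le\|F_0-1\|_{L^2(\phi)}^2=\prod_{l\le T}(1+24\kappa_l^2)-1\le CT/d^2.
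$$

So, on $\Omega_1$, the conditional law of $Y_T$ is within $Cd^{-1/2}\log d$ of $\mathcal N(0,I_d+E)$.

**Step 2: the entries of $E$.** On $\Omega_1$, an entry of $E$ equals $\sum_{k\le T}X_k$, where

$$
X_k=\alpha\theta_k(b^\top u_k)(b'^\top u_k)\mathbf 1\{\|\Phi_{k-1}\|\le1\}
$$

and $b,b'$ are two rows of $\Phi_{k-1}$.

The variable $\theta_k$ does not depend on the signs of $u_k$, and $\mathbb E[\theta_ku_{kj}^2]=O(1/d)$. The mean of $X_k$ given the earlier steps is therefore $O(d^{-2})$. The variables $\sqrt d\,\theta_k$, $b^\top u_k$ and $b'^\top u_k$ are conditionally sub-Gaussian with bounded constants when $\|\Phi_{k-1}\|\le1$. Hence $\|X_k\|_{L^q}\le Cq^{3/2}d^{-3/2}$.

Lemma 3(i) gives $\|\sum_kX_k\|_{L^q}\le C(\log d+q^2\sqrt{\log d})/d$. Take $q=\log d$, and apply Markov's inequality and a union bound. The event

$$
\Omega_2=\Omega_1\cap\Big\{\max_{i,j}|E_{ij}|\le\lambda\Big\},\qquad \lambda=Cd^{-1}\log^{5/2}d,
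$$

then has probability at least $1-2/d$.

**Step 3: averaging over $U$.** Let $E,E'$ be independent copies conditioned on $\Omega_2$. Let $\chi^2$ be the chi-square divergence of the mixture $\mathbb E\,\mathcal N(0,I_d+E)$ from $\mathcal N(0,I_d)$. Gaussian integration and the power series of the logarithm give

$$
1+\chi^2=\mathbb E\det(I_d-EE')^{-1/2}\le\mathbb E\exp\big(\tfrac12\mathrm{tr}(EE')+\|EE'\|_F^2\big).
$$

By (7), $\|EE'\|_F^2\le\|E\|^2d^2\lambda^2\le Cd^{-1}\log^7d$.

For a diagonal sign matrix $R=\mathrm{diag}(r)$, replacing every $u_k$ by $Ru_k$ preserves the law of $U$ and the event $\Omega_2$. It changes $E$ to $RER$. We may thus replace the trace by $\sum_{i,j}r_ir_jE_{ij}E'_{ij}$, with independent uniform signs $r_i$.

The diagonal part of this sum is at most $d\lambda^2$. Its off-diagonal coefficient matrix has Frobenius norm at most $d\lambda^2$. Lemma 3(ii) yields $\chi^2\le Cd^{-1}\log^7d$. Since $d_{\rm TV}\le\sqrt{\chi^2}$, the three steps prove the lemma. ∎

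## Appendix C. Proofs in Section 3.3

### C.1 Setup

Let $K\ge1$ be a constant, to be chosen in Section C.4. Put

$$
m=\lceil\log^2d\rceil,\qquad M=15m,\qquad H=e^{Km},\qquad \delta=\frac{Km}{\log d},\qquad \gamma=\frac{1-p}4.
$$

Thus $d^\delta=H$. Choose a constant $\zeta>0$ so small that $|\mathcal V|^2\zeta<1$ and

$$
14\cdot2^M(|\mathcal V|^2\zeta)^{\gamma m}\le H^{-2}. \tag{9}
$$

Take $Q,r_0,c_\zeta$ from Lemma 5, and set $r_1=|\mathcal V|^2r_0$ and $c_*=c_\zeta/(2Q)$. The dimension is taken large after all these constants have been fixed.

**A measure of resonance.** Let $\mathcal G=\{\alpha aa':a,a'\in\mathcal V\}$ and fix a positive $g_0\in\mathcal G$. Define

$$
|\xi|_*=\max_{n\ge0}\ \max_{g_1,\dots,g_n\in\mathcal G}d^{-n}[\![g_1\cdots g_n\xi]\!],\qquad \sigma=Q^{14}g_0^{13}.
$$

Small values of $|\xi|_*$ indicate a deep resonance. Since $g_0\asymp1/d$, we have $d^{-2}\le g_0\le d^{-1/2}$ and $d^{-14}\le\sigma\le1$.

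We record two deterministic bounds. Suppose $\|\xi\|_\infty\ge1$, and let $n$ be minimal with $g_0^n\|\xi\|_\infty\le1/2$. Then $[\![g_0^n\xi]\!]\ge g_0/2$ and $d^n\le4d\|\xi\|_\infty^2$. Hence

$$
|\xi|_*\ge d^{-4}\|\xi\|_\infty^{-2}\qquad\text{if }\|\xi\|_\infty\ge1. \tag{10}
$$

Next, $\omega_kA_k^{-1}=\omega_kI_d+\alpha u_ku_k^\top$. Each coordinate of $\omega_kA_k^{-1}\xi$ is therefore a coordinate of $\xi$ plus at most $2d$ terms $\pm g\xi_j$, with $g\in\mathcal G$. It follows that $|\omega_kA_k^{-1}\xi|_*\le3d^2|\xi|_*$.

From now on write $\xi_0=\xi$ and $\xi_k=A_k\cdots A_1\xi$, with coordinates $\xi_{k,j}$. Iterating the last bound gives

$$
|\omega_1\cdots\omega_M\,\xi|_*\le(3d^2)^M|\xi_M|_*. \tag{11}
$$

**Typical blocks.** Let $\mathcal J=\{j:|\beta_j^*|\ge(2L)^{-1/2}\}$. Assumption 1 implies $|\mathcal J|\ge d/(2L^3)$. Let $\mathcal T$ be the event that both of the following hold.

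- For every $I\subset\{1,\dots,d\}$ with $|I|\le r_1$, every $j_0\in I$ and every $a\in\mathcal V$, some $k\le m$ has $u_{kj_0}=a$ and $u_{kj}=0$ for all $j\in I\setminus\{j_0\}$.
- At each step $k\le M$, the mask drops at least $2\gamma|\mathcal J|$ indices of $\mathcal J$.

Each pattern in the first condition has probability at least $(p/L)(1-p)^{r_1}$ per step. A union bound and Hoeffding's inequality give $\mathbb P(\mathcal T^c)\le d^{-10}$. The event $\mathcal T$ does not depend on the frequency.

### C.2 One Block of Updates

**Lemma 7 (Loss of resonance).** Fix $\xi$ with $\|\sigma\xi\|_\infty\ge1$. There are events $\mathcal E_\xi$ and $\mathcal B_\xi$, determined by the first $M$ steps, with $\mathbb P(\mathcal E_\xi^c)\le e^{-c_1d}$ and $\mathbb P(\mathcal B_\xi)\le H^{-2}$, such that the following hold. Here $c_1>0$ is a constant.

(i) On $\mathcal E_\xi$, we have $|\xi_M|_*\ge|\xi|_*/(2M+1)$.

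(ii) On $\mathcal E_\xi\cap\mathcal T\cap\mathcal B_\xi^c$, we have $|\xi_M|_*\ge c_*\min(d|\sigma\xi|_*,1)$.

(iii) On the event in (ii), if $|\sigma\xi|_*\ge1/d$, then $\max_{a\in\mathcal V}[\![\alpha a\,\xi_{k-1}^\top u_k]\!]\ge c_*$ for at least $(1-\gamma)m$ of the steps $13m<k\le14m$.

*Proof.* For a real number $\lambda$, put

$$
s_{k,a}(\lambda)=\lambda\alpha a\,\xi_{k-1}^\top u_k,\qquad
S_k(\lambda)=\max_{l\le k,\ a\in\mathcal V}[\![s_{l,a}(\lambda)]\!].
$$

The frequency recursion becomes

$$
\lambda\xi_{k,j}=\lambda\xi_{0,j}-\sum_{l\le k}s_{l,u_{lj}}(\lambda). \tag{12}
$$

Let $\mathcal E(\lambda)$ be the event of Lemma 6 for $t=\lambda\xi$. That lemma holds simultaneously for all arrays, including the random array above truncated at any time. On $\mathcal E(\lambda)$, therefore,

$$
\#\big\{j:[\![\lambda\xi_{k,j}]\!]\ge S_k(\lambda)/2\big\}\ge c_0d\qquad\text{for all }1\le k\le M. \tag{13}
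$$

Call step $k$ *bad for $\lambda$* if there are $a,a'\in\mathcal V$, $r\ge r_0$ and $\rho'>0$ such that

$$
\#\big\{j:[\![Q\alpha aa'\lambda\xi_{k-1,j}]\!]\ge\rho'\big\}\ge r
\quad\text{but}\quad
[\![s_{k,a}(\lambda)]\!]<c_\zeta\min(\sqrt r\rho',1).
$$

Condition on the earlier steps. For each $(a,a')$, apply Lemma 5 with the admissible pair $(r,\rho')$ that maximizes $\sqrt r\rho'$. This shows that step $k$ is bad with conditional probability at most $|\mathcal V|^2\zeta$.

Choose a product $\mathfrak m$ of $n$ elements of $\mathcal G$ such that

$$
|\sigma\xi|_*=d^{-n}\rho,\qquad \rho=[\![\mathfrak m\sigma\xi]\!]>0.
$$

If $n\ge1$, let $\mathfrak m'$ be $\mathfrak m$ with one factor removed. If $n=0$, let $\mathfrak m'=1$. Let $\mathfrak m''$ be a product attaining $|\xi|_*$. Put $\lambda_i=(Qg_0)^iQ\mathfrak m$, so that $\lambda_{13}=\mathfrak m\sigma$, and let

$$
\Lambda=\{\mathfrak m',\lambda_0,\dots,\lambda_{12}\}.
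$$

These numbers are deterministic.

Let $\mathcal E_\xi$ be the intersection of $\mathcal E(\mathfrak m')$, $\mathcal E(\mathfrak m'')$ and all $\mathcal E(Qg\lambda)$ with $g\in\mathcal G$ and $\lambda\in\Lambda$. Let $\mathcal B_\xi$ be the event that some $\lambda\in\Lambda$ has at least $\gamma m$ bad steps among the first $M$. The probability bounds follow from Lemma 6 and (9).

By (12) and (13),

$$
[\![\mathfrak m''\xi]\!]\le[\![\mathfrak m''\xi_M]\!]+MS_M(\mathfrak m'')\le(2M+1)[\![\mathfrak m''\xi_M]\!].
$$

This proves (i). For the rest of the proof, we work on $\mathcal E_\xi\cap\mathcal T\cap\mathcal B_\xi^c$.

**Step 1: propagation.** Let $\lambda\in\Lambda$, $g\in\mathcal G$ and $k\le M-m$. We claim that

$$
S_k(Qg\lambda)\ge\rho'\quad\Longrightarrow\quad S_{k+m}(\lambda)\ge\min(d^{1/3}\rho',c_\zeta). \tag{14}
$$

Indeed, by (13), for each $k\le l<k+m$ at least $c_0d$ coordinates of $Qg\lambda\xi_l$ are at distance at least $\rho'/2$ from $\mathbb Z$. Every step $l\in(k,k+m]$ that is not bad for $\lambda$ thus satisfies

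$$
\max_a[\![s_{l,a}(\lambda)]\!]\ge c_\zeta\min(\sqrt{c_0d}\,\rho'/2,1)\ge\min(d^{1/3}\rho',c_\zeta).
$$

There are at least $(1-\gamma)m$ such steps.

**Step 2: starting the propagation.** Write $\lambda=\lambda_{12}$, so that $[\![Qg_0\lambda\xi]\!]=\rho$. We claim that

$$
S_{2m}(\lambda)\ge\rho d^{-3}. \tag{15}
$$

If $S_m(Qg\lambda)\ge\rho d^{-3}$ for some $g\in\mathcal G$, this follows from (14). Otherwise, (12) gives

$$
[\![Qg\lambda(\xi_k-\xi)]\!]\le m\rho d^{-3}\le\tfrac12\rho d^{-2}\qquad\text{for all }g\in\mathcal G,\ k\le m.
$$

Let $I$ be the set of $j$ such that $[\![Qg\lambda\xi_{0,j}]\!]\ge\rho d^{-2}$ for some $g\in\mathcal G$.

Suppose $|I|\ge r_1$. Then one $g$ works for at least $r_0$ indices. The corresponding coordinates stay at distance at least $\rho d^{-2}/2$ from $\mathbb Z$ until time $m$. Some step $k\le m$ is not bad, so $S_m(\lambda)\ge c_\zeta\rho d^{-2}/2$. This gives (15).

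Suppose $|I|<r_1$. Write $g_0=\alpha aa'$, and choose $j_0\in I$ with $[\![Qg_0\lambda\xi_{0,j_0}]\!]=\rho$. By $\mathcal T$, some $k\le m$ has $u_{kj_0}=a'$ and $u_{kj}=0$ on $I\setminus\{j_0\}$. Consider

$$
Qs_{k,a}(\lambda)=\sum_jQ(\alpha a u_{kj})\lambda\xi_{k-1,j}.
$$

The term $j_0$ is at distance at least $\rho-\rho d^{-2}$ from $\mathbb Z$. Every other term is within $2\rho d^{-2}$ of $\mathbb Z$. Hence $[\![Qs_{k,a}(\lambda)]\!]\ge\rho/2$, so $S_m(\lambda)\ge\rho/(2Q)$. Again (15) holds.

**Step 3: conclusion.** Starting from (15), apply (14) twelve times. This gives

$$
S_{14m}(Q\mathfrak m)\ge\min(d\rho,c_\zeta).
$$

If $n\ge1$, one more application gives $S_M(\mathfrak m')\ge\min(d\rho,c_\zeta)\ge c_\zeta\rho$. By (13),

$$
|\xi_M|_*\ge\tfrac12c_\zeta d^{1-n}\rho\ge c_*d|\sigma\xi|_*.
$$

If $n=0$, then $S_M(1)\ge S_M(Q)/Q$, and (13) gives $|\xi_M|_*\ge c_*\min(d\rho,1)$. This proves (ii).

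Finally, $|\sigma\xi|_*\ge1/d$ forces $n=0$ and $\rho\ge1/d$. In the twelfth application of (14), at least $(1-\gamma)m$ steps in $(13m,14m]$ then have $\max_a[\![s_{k,a}(Q)]\!]\ge c_\zeta$. Since $[\![s]\!]\ge[\![Qs]\!]/Q$, part (iii) follows. ∎

### C.3 A Lyapunov Function

Symmetrization gives $|\mathbb Ee^{2\pi isx_j}|^2\le\exp(-c_2\max_{a\in\mathcal V}[\![2as]\!]^2)$ for a constant $c_2>0$. Define the damping factor of the first block by

$$
\Psi(\xi)=\exp\Big(-c_2\sum_{k\le M}\ \sum_{j:(D_k)_{jj}=0}\ \max_{a\in\mathcal V}[\![2\beta_j^*\alpha a\,\xi_{k-1}^\top u_k]\!]^2\Big).
$$

Let $\Psi_i$ be the same function built from the $i$-th block of $M$ steps. By (3) and conditional independence,

$$
|\psi_U(\xi)|^2\le\prod_{i=1}^n\Psi_i(\xi_{(i-1)M})\qquad\text{for every }n. \tag{16}
$$

Let $\chi=H^{1/8}$ on $\mathcal T$, and $\chi=1$ on $\mathcal T^c$.

**Lemma 8 (Drift inequality).** There is a deterministic function $W\ge1$, with $W(\xi)\le H^5\|\xi\|_2^{2\delta}$ for $\|\xi\|_2\ge1$, such that

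$$
\mathbb E\big[\chi\,\Psi(\xi)\,W(\xi_M)\big]\le3e^mW(\xi)\qquad\text{whenever }\|\xi\|_2\ge R_0:=d^{1200}.
$$

*Proof.* Put $w(\xi)=|\xi|_*^{-\delta}$ if $\|\xi\|_\infty\ge1$, and $w(\xi)=0$ otherwise. By (10),

$$
w(\xi)\le H^4\|\xi\|_\infty^{2\delta}. \tag{17}
$$

Decreasing $c_1$ if necessary, (6) also gives $\mathbb P(\max_{k\le M}\|A_k\|>1)\le e^{-c_1d}$.

Let $\mathcal D$ be the set of possible values of $\omega_1\cdots\omega_M$. It has $e^{o(d)}$ elements, each of modulus between $e^{-M\sqrt d}$ and $C^M$. Let $\varpi$ be the sum of a point mass $H^{-1/2}$ at $\sigma$ and point masses $e^{-c_1d/2}$ at the elements of $\mathcal D$.

**Step 1: an inequality for $w$.** We claim that, for every $\xi$ and every random variable $0\le X\le1$,

$$
\begin{aligned}
\mathbb E[\chi Xw(\xi_M)]\le{}&e^mw(\xi)+\int w(\lambda\xi)\,\varpi(d\lambda)+H^{1/4}\,\mathbb E[X\mathbf 1_{\mathcal T}]\\
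&+1+H^{35}\,\mathbf 1\{\|\sigma\xi\|_\infty<1\}.
\end{aligned}\tag{18}
$$

First we bound the contribution of any event of probability at most $e^{-c_1d}$. Write $\omega=\omega_1\cdots\omega_M$.

- If $\|\omega\xi\|_\infty\ge1$, then (11) gives $w(\xi_M)\le(3d^2)^{M\delta}w(\omega\xi)=e^{o(d)}w(\omega\xi)$.
- Otherwise, $\|\xi_M\|_\infty\le\sqrt d\,C^Me^{M\sqrt d}$, and (17) gives $w(\xi_M)\le e^{o(d)}$.

Such an event therefore contributes at most $1+e^{-c_1d/2}\sum_{\lambda\in\mathcal D}w(\lambda\xi)$.

Suppose $\|\sigma\xi\|_\infty<1$. Outside an event of this kind, all $A_k$ with $k\le M$ are contractions. Then $\|\xi_M\|_\infty\le d^{15}$, and (17) gives $\chi w(\xi_M)\le H^{35}$. So (18) holds.

Suppose $\|\sigma\xi\|_\infty\ge1$, and apply Lemma 7. The event $\mathcal E_\xi^c$ has just been dealt with. On $\mathcal E_\xi\cap(\mathcal T^c\cup\mathcal B_\xi)$, part (i) gives

$$
w(\xi_M)\le(2M+1)^\delta w(\xi)=e^{o(m)}w(\xi).
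$$

Since $\mathbb E[\chi\mathbf 1_{\mathcal T^c\cup\mathcal B_\xi}]\le2$, this event contributes at most $e^mw(\xi)$. On the remaining event, part (ii) gives

$$
\chi w(\xi_M)\le H^{1/8}c_*^{-\delta}\big(H^{-1}w(\sigma\xi)+1\big)\le H^{-1/2}w(\sigma\xi)+H^{1/4}.
$$

This proves (18).

**Step 2: summing over multipliers.** Let $\bar\varpi=\sum_{n\ge0}\varpi^{*n}$, where convolution is multiplicative and $\varpi^{*0}$ is the unit mass at $1$. Define

$$
W(\xi)=1+\sum_{j\in\mathcal J}\int w(2\beta_j^*\lambda\xi)\,\bar\varpi(d\lambda).
$$

Both the mass of $\varpi$ and $\int|\lambda|^{2\delta}\varpi(d\lambda)$ are at most $1/2$. Thus $\bar\varpi$ has mass at most $2$, and (17) gives the claimed upper bound on $W$.

Let $\|\xi\|_2\ge R_0$. Apply (18) to each frequency $2\beta_j^*\lambda\xi$, always with $X=\Psi(\xi)$. Then sum over $j\in\mathcal J$ and integrate against $\bar\varpi$. Scalars commute with the matrices $A_k$, and $\varpi*\bar\varpi\le\bar\varpi$. So the first two terms of (18) contribute at most $(e^m+1)W(\xi)$.

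For the last term, note that $\|2\beta_j^*\sigma^n\xi\|_\infty\ge1$ for $n\le80$ and $j\in\mathcal J$. The indicator can be nonzero only when $\lambda$ has at least $80$ factors $\sigma$ or a factor from $\mathcal D$. These products have total weight at most $2H^{-40}+e^{-c_1d/4}$. Hence the last term contributes at most $1$.

Finally, $\mathbb E[\chi\Psi(\xi)]\le1+H^{1/8}\mathbb E[\Psi(\xi)\mathbf 1_{\mathcal T}]$. Since $d=e^{o(m)}$ and $W\ge1$, we obtain

$$
\mathbb E[\chi\Psi(\xi)W(\xi_M)]\le2e^mW(\xi)+H^{1/3}\,\mathbb E[\Psi(\xi)\mathbf 1_{\mathcal T}]. \tag{19}
$$

**Step 3: absorbing the last term.** If $W(\xi)\ge H^{1/3}$, the lemma follows from (19).

Otherwise, $H^{-1/2}w(2\beta_j^*\sigma\xi)\le H^{1/3}$ for every $j\in\mathcal J$. Since $H=d^\delta$, this implies $|2\beta_j^*\sigma\xi|_*\ge1/d$.

Apply Lemma 7(iii) to each $2\beta_j^*\xi$. On $\mathcal T$, outside an event of probability $d(H^{-2}+e^{-c_1d})$, all but $\gamma m|\mathcal J|$ of the pairs $(k,j)\in(13m,14m]\times\mathcal J$ satisfy

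$$
\max_a[\![2\beta_j^*\alpha a\,\xi_{k-1}^\top u_k]\!]\ge c_*.
$$

On $\mathcal T$, at least $2\gamma m|\mathcal J|$ pairs in this range are dropped by the masks. So at least $\gamma m|\mathcal J|$ pairs have both properties. Therefore

$$
\mathbb E[\Psi(\xi)\mathbf 1_{\mathcal T}]\le\exp(-c_2c_*^2\gamma m|\mathcal J|)+d(H^{-2}+e^{-c_1d})\le H^{-1}.
$$

Inserting this into (19) completes the proof. ∎

### C.4 Proof of Theorem 1

By Lemma 1, $\mathbb E\|\Phi_k^{-1}\|_F^2\le d\,e^{C_2k/d}$, where $C_2\ge1$ does not depend on $K$. Let $\Omega$ be the event that

- $\|\Phi_k^{-1}\|\le d^2e^{C_2k/d}$ for all $k\ge0$, and
- for every $n\ge1$, at least half of the first $n$ blocks satisfy the conditions defining $\mathcal T$.

Markov's inequality and independence of the blocks give

$$
\mathbb P(\Omega^c)\le d^{-3}\sum_{k\ge0}e^{-C_2k/d}+\sum_{n\ge1}2^nd^{-5n}\le1/d.
$$

Let $\chi_i$ be the weight $\chi$ of block $i$. Iterating Lemma 8 and using $W\ge1$ yields

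$$
\mathbb E\prod_{i=1}^n\Big(\chi_i\,\Psi_i(\xi_{(i-1)M})\,\mathbf 1\{\|\xi_{(i-1)M}\|_2\ge R_0\}\Big)\le(3e^m)^nW(\xi).
$$

For $\|\xi\|_2\ge(d^2R_0)^2$, choose

$$
n=\Big\lfloor\frac d{C_2M}\log\frac{\|\xi\|_2}{d^2R_0}\Big\rfloor\ge\frac{d\log\|\xi\|_2}{45C_2m}.
$$

On $\Omega$, all the indicators equal one, because $\|\xi_k\|_2\ge\|\xi\|_2/\|\Phi_k^{-1}\|$. Also $\prod_{i\le n}\chi_i\ge H^{n/16}$. By (16),

$$
\mathbb E\big[\mathbf 1_\Omega|\psi_U(\xi)|^2\big]\le\big(3e^mH^{-1/16}\big)^nH^5\|\xi\|_2^{2\delta}.
$$

Take $K=16\big(2+45C_2(\ell+1)\big)$. The first factor is then at most $\|\xi\|_2^{-(\ell+1)d}$. For large $d$, we also have $H^5\|\xi\|_2^{2\delta}\le\|\xi\|_2^d$. ∎

## Appendix D. Proofs in Sections 3.4 and 4

### D.1 Proof of Theorem 2

**Step 1: a small Gaussian perturbation is negligible.** Apply Theorem 1 with $\ell=4$, and put $\mu=\mathbb P(\{\Delta\in\cdot\}\cap\Omega)$. For some $R=d^C\ge d^3$, Jensen's inequality gives $|\hat\mu(\xi)|\le\|\xi\|_2^{-2d}$ whenever $\|\xi\|_2\ge R$.

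Let $\mathsf F_R(t)=\sin^2(\pi Rt)/(\pi^2Rt^2)$ be the Fejér kernel, and define

$$
\mathsf K(t)=\prod_{j=1}^d\frac{(d+1)\mathsf F_{(d+1)R}(t_j)-\mathsf F_R(t_j)}d.
$$

Its Fourier transform takes values in $[0,1]$, equals one on $[-R,R]^d$, and vanishes outside $[-(d+1)R,(d+1)R]^d$. Direct estimates and Bernstein's inequality give

$$
\|\mathsf K\|_1\le(1+2/d)^d\le e^2,\qquad
\|\partial_j\mathsf K\|_1\le CdR,\qquad
\int_{\|t\|_\infty>d^2/2}|\mathsf K|\le C/d.
$$

By Fourier inversion, $\mu-\mu*\mathsf K$ has a density bounded by

$$
\int_{\|\xi\|_2\ge R}\|\xi\|_2^{-2d}\,d\xi\le CR^{-d}.
$$

Its total variation inside $[-d^2,d^2]^d$ is therefore at most $C(2d^2/R)^d\le C/d$. Outside this cube it is also at most $C/d$, by (3), Markov's inequality and the tail bound for $\mathsf K$.

Let $h=d^{-3}/R$, and let $\phi_h$ be the density of $\mathcal N(0,h^2I_d)$. Then

$$
\|\mathsf K-\mathsf K*\phi_h\|_1\le h\sum_j\|\partial_j\mathsf K\|_1\le C/d.
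$$

Combining these bounds with $\mathbb P(\Omega^c)\le1/d$, we obtain, for an independent standard Gaussian vector $z$,

$$
d_{\rm TV}(\Delta,\Delta+hz)\le C/d. \tag{20}
$$

**Step 2: coupling to a Gaussian initialization.** Let $\beta_k^\circ$ be a stationary chain, and let $\beta_k$ be the chain of Lemma 2, driven by the same updates. By Lemma 1,

$$
\mathbb E\|\beta_T^\circ-\beta_T\|_2^2\le Cd\,e^{-cT/d}.
$$

Since $h$ is a fixed negative power of $d$, a sufficiently large constant $C_1$ ensures $\mathbb E\|\beta_T^\circ-\beta_T\|_2\le h/d$. Two Gaussians with covariance $h^2I_d$ and means $b,b'$ are within $\|b-b'\|_2/h$ in total variation. Hence

$$
d_{\rm TV}(\beta_T^\circ+hz,\beta_T+hz)\le1/d.
$$

By Lemma 2, $\beta_T+hz$ is within $Cd^{-1/2}\log^4d$ of $\mathcal N(\beta^*,(v+h^2)I_d)$. Pinsker's inequality gives

$$
d_{\rm TV}\big(\mathcal N(0,rI_d),\mathcal N(0,I_d)\big)\le C\sqrt d\,|r-1|\qquad\text{for all }r\ge0, \tag{21}
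$$

the bound being trivial when $|r-1|\ge1/2$. Together with (20), this proves the stated rate.

**Step 3: absolute continuity.** All maps in (1) are invertible, so the transition kernel preserves absolute continuity. It therefore maps the absolutely continuous part of $\pi_\alpha$ to a measure dominated by that part and of the same mass. So this part is stationary. By uniqueness, it is either zero or $\pi_\alpha$. The first case is impossible, because the distance to a Gaussian is less than one for large $d$. ∎

### D.2 Proof of Proposition 1

(i) The representation (3) still holds, since it uses only the first bound of Lemma 1. Almost surely, some $A_k$ is singular. For such a $k$,

$$
\Delta\in\alpha\sum_{l\le k}\Phi_{l-1}u_le_l+\mathrm{range}(\Phi_k).
$$

This is a proper affine subspace, and there are only countably many possibilities for it.

(ii) Put $a=1-\eta$ and $b=\sqrt{1-a^2}$. Here $v=\alpha/(2-\eta)$, and (4) holds with $\theta_k=0$. So $Y=\Delta/\sqrt v$ has mean zero and covariance $I_d$. It has a finite fourth moment, since $\mathbb E\|A_1t\|_2^4\le\mathbb E\|A_1t\|_2^2=1-b^2/d$ for unit vectors $t$.

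Let $X=\|Y\|_2^2-d$ and $g=x^\top Y/\sqrt d$, with a fresh observation $(x,\epsilon)$. One update changes $X$ to

$$
X'=X+b^2(1-g^2)+2abg\epsilon.
$$

We have $\mathbb E[g^2\mid Y]=1+X/d$ and $\mathrm{Var}(g^2\mid Y)\le2(1+X/d)^2$. Stationarity and $\mathbb EX=0$ give

$$
\mathbb EX^2\le(1-b^2/d)^2\,\mathbb EX^2+2b^4(1+d^{-2}\mathbb EX^2)+4a^2b^2.
$$

Thus $\limsup_d\mathbb EX^2/d\le2-b^2<2$. If the total variation distance tended to zero along a subsequence, then $X/\sqrt d$ would converge in law to $\mathcal N(0,2)$ along it. This contradicts Fatou's lemma. ∎

### D.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Couple $\beta_k$ to a stationary chain $\beta_k^\circ$. For the stated $k$, Lemma 1 and Markov's inequality give $\mathbb P(\|\beta_k-\beta_k^\circ\|_2>h/d^2)\le1/d$. Outside this event, the rounded vectors differ only if some coordinate of $\beta_k^\circ$ is within $h/d^2$ of $h\mathbb Z$.

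Under $\mathcal N(\beta^*,vI_d)$, each coordinate has a bounded unimodal density, so the latter event has probability at most $C/d$. Apply Theorem 2 to this event and to the law of $[\beta_k^\circ]_h$. ∎

*Proof of Corollary 2.* We have $(1-p)\mathbb Ey^2=\mathbb Ee_1^2+O(1)$ and $\mathbb Ee_1^2\asymp d$. In the expansion

$$
y^2=(x^\top\beta^*)^2+2\epsilon\,x^\top\beta^*+\epsilon^2,
$$

the first two terms have variance $O(d^2)$, and the last has mean $O(1)$. Hence $\mathbb E|\hat v/v-1|\le C(n^{-1/2}+d^{-1})$. Condition on $\hat v$, and apply Theorem 2 and (21). The event $\hat v=0$ is covered by the same bound through Markov's inequality. ∎
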